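# THE EXACT CONDITION FOR UNIVERSAL CONSISTENCY OF CONSTRAINED SERIES REGRESSION ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regression estimators that minimize the empirical risk over linear combinations of $N$ uniformly bounded functions whose coefficients have absolute sum at most $\beta$. For every system with dense span, they are shown to be strongly universally consistent if $N\to\infty$, $\beta\to\infty$ and $\beta^2\ln N\,\ln\min(N,\beta)=o(n)$, where $n$ is the sample size. For the trigonometric system this condition is also necessary, even for weak consistency with bounded noiseless observations, and whichever minimizer is used. The sufficiency proof rests on a comparison of empirical and theoretical norms with a remainder of optimal order. That comparison also gives the restricted isometry property of order $s$ for bounded orthonormal systems from $O(s\ln s\ln N)$ random points.

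*Mathematics Subject Classification*: 62G08, 62G20, 60E15.

*Key words and phrases*: series estimator, empirical risk minimization, universal consistency, trigonometric system, restricted isometry.

**1. Introduction.** Let $(X_i,Y_i)$, $i=1,2,\ldots,$ be independent copies of a pair $(X,Y)$, where $X$ has distribution $\mu$ on a measurable space and $EY^2<\infty$. Put $f(x)=E(Y\mid X=x)$. The excess error of a function $g$ is
$$J(g)=E(g(X)-Y)^2-E(f(X)-Y)^2=\int(g-f)^2\,d\mu .$$
Let $h_1,h_2,\ldots$ be measurable functions with $|h_k|\le1$, and define
$$\mathcal F_N=\Big\{\sum_{k=1}^Nc_kh_k:\ \sum_{k=1}^N|c_k|\le1\Big\}.$$
We call the system *dense* if its linear span is dense in $L^2(\mu)$ for every $\mu$. Examples are the Legendre polynomials normalized in the supremum norm, and the trigonometric system $1,\cos x,\sin x,\cos2x,\ldots$ on $[0,2\pi]$.

Given $N=N(n)\ge2$ and $\beta=\beta_n>0$, let $f_n$ be a measurably chosen minimizer of $\sum_{i=1}^n(Y_i-g(X_i))^2$ over $g\in\beta\mathcal F_N$. This estimator is *weakly* (resp. *strongly*) *universally consistent* if $J(f_n)\to0$ in probability (resp. almost surely) for every distribution with $EY^2<\infty$. The classical result about it was obtained in [13] (see also [9, Chapter 10]).

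THEOREM 1.1 (Lugosi and Zeger). *For a dense system, the conditions $N\to\infty$, $\beta\to\infty$ and $N\beta^4\ln\beta=o(n)$ imply weak universal consistency. Together with $\beta^4=o(n^{1-\delta})$ for some $\delta>0$, they imply strong universal consistency.*

Popiński [14] deduced from this theorem the consistency of unconstrained trigonometric and polynomial least squares when $X$ has a density bounded away from zero. Much weaker growth conditions are now known in that setting [3]. For arbitrary distributions, the question is how large $N$ and $\beta$ may be.

Several later results bear on this question. Under additional assumptions on $Y$, the persistence theorem of Greenshtein and Ritov [7] corresponds to $\beta^4\ln N=o(n)$. The bounds of [2] and [15] allow $\beta^2$ to be of order $n$ up to several logarithms. The strongest relevant estimates known to us are those of Haviv and Regev [10] and of Brugiapaglia, Dirksen, Jung and Rauhut [6], which lead to the condition $\beta^2\ln N\ln^2\beta=o(n)$. We determine the exact condition.

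THEOREM 1.2. *For every dense system and every choice of minimizers, $f_n$ is strongly universally consistent if*
$$N(n)\to\infty,\qquad\beta_n\to\infty,\qquad\kappa_n:=\frac{\beta_n^2\,\ln N(n)\,\ln\min(N(n),\beta_n)}{n}\to0.\tag{1}$$
*For the trigonometric system, if* (1) *fails, then there is a distribution with $Y=f(X)$ and $|f|\le1$ for which no choice of minimizers is weakly consistent.*

In particular, for the trigonometric estimator weak and strong universal consistency are equivalent. The possible non-uniqueness of the minimizer, which motivated [14], has no effect on either. No regularity of the sequences $N(n)$ and $\beta_n$ is assumed.

In Section 2 we compare empirical and theoretical norms on $\mathcal F_N$. Sufficiency of (1) is proved in Section 3 and necessity in Section 4.

**2. Empirical and theoretical norms.** Write $\|g\|^2=\int g^2d\mu$ and $\|g\|_n^2=n^{-1}\sum_{i\le n}g(X_i)^2$, and put
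$$\Lambda=\ln(2N),\qquad L=L(n,N)=\Lambda\,\ln\big(3+\min(N,n/\Lambda)\big).$$
Thus $L\ge\Lambda\ge1$. The letters $c,C$ denote positive absolute constants, and $C_\varepsilon$ depends only on $\varepsilon$.

We use three known ideas. Zhang [19] constructed coverings from the multiplicative updates of on-line learning [11]. Bourgain [5] and Haviv and Regev [10] approximated each level set of a function only to the accuracy that this level requires. Symmetrization with a negative quadratic term appears in [12]. The additional point here is to run one updating procedure through all the scales, so that they share a single entropy budget. This is in the spirit of Talagrand's ellipsoid theorem [16].

LEMMA 2.1. *Fix points $x_1,\ldots,x_m$. There are countable sets of functions $\mathcal G_j$ and maps $H_j:\mathcal G_j\to[0,\infty)$, $j\ge1$, with $\sum_{v\in\mathcal G_j}e^{-H_j(v)}\le1$, such that for every $g\in\mathcal F_N$ one can find $g_j\in\mathcal G_j$ satisfying*
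$$\max_{i\le m}|g(x_i)-g_j(x_i)|\le2^{-j},\qquad\sum_{j\ge1}4^{-j}H_j(g_j)\le\Lambda+3\Lambda\ln(1+2m/\Lambda).$$

Proof. List the functions $\pm h_k$ as $u_1,\ldots,u_{2N}$. For a probability vector $q$ put $u_q=\sum q_ku_k$. Then $g=u_p$ for some probability vector $p$.

Start from the uniform vector $q$ and perform stages $j=1,2,\ldots$ in succession. In stage $j$, as long as there are an index $i$ and a sign $s$ with $s(g-u_q)(x_i)>2^{-j}$, replace $q$ by the probability vector proportional to $q_k\exp(s2^{-j}u_k(x_i))$. By Hoeffding's lemma, such a step changes the relative entropy $\sum p_k\ln(p_k/q_k)$ by
$$-s2^{-j}g(x_i)+\ln\sum_kq_ke^{s2^{-j}u_k(x_i)}\le-s2^{-j}(g-u_q)(x_i)+\tfrac12\,4^{-j}\le-\tfrac12\,4^{-j}.$$
The relative entropy is nonnegative and initially at most $\Lambda$. So every stage ends, and the numbers $T_j$ of steps in the stages satisfy
$$\sum_{j\ge1}4^{-j}T_j\le2\Lambda.\tag{2}$$
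Let $g_j$ be the function $u_q$ at the end of stage $j$. It has the required accuracy.

The updates commute. Hence $g_j$ is determined by the multisets $M_1,\ldots,M_j$ of pairs $(i,s)$ used in the first $j$ stages. Put $\lambda=\ln(1+2m/\Lambda)$. Summing over all finite multisets of the $2m$ possible pairs gives
$$\sum_Me^{-\lambda|M|}=(1-e^{-\lambda})^{-2m}=\Big(1+\frac{\Lambda}{2m}\Big)^{2m}\le e^\Lambda .$$
Let $\mathcal G_j$ consist of the functions produced by all sequences $(M_1,\ldots,M_j)$. Let $H_j(v)$ be the least value of $\sum_{k\le j}(\Lambda+\lambda|M_k|)$ among the sequences producing $v$. Then $\sum_ve^{-H_j(v)}\le1$, and by (2),
$$\sum_j4^{-j}H_j(g_j)\le\frac43\sum_k4^{-k}(\Lambda+\lambda T_k)\le\frac49\Lambda+\frac83\lambda\Lambda.\qquad\blacksquare$$

LEMMA 2.2. *Fix $x_1,\ldots,x_n$ and $0<\varepsilon<1$. Let $r_1,\ldots,r_n$ be independent symmetric signs and*
$$W=\sup_{g\in\mathcal F_N}\sum_{i=1}^n(r_i-\varepsilon)g(x_i)^2 .$$
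*Then $P(W>C_\varepsilon(L+u))\le2e^{-u}$ for all $u\ge0$.*

Proof. We first show that for any $m$ points, with probability at least $1-e^{-u}$,
$$\sup_{g\in\mathcal F_N}\sum_{i=1}^m(r_i-\varepsilon)g(x_i)^2\le C\varepsilon^{-3}\big(\Lambda+\Lambda\ln(1+2m/\Lambda)+u\big).\tag{3}$$
Put $\delta=\varepsilon/16$, $t_j=2^{-j}/\delta$ and
$$\phi_j(y)=\int_{t_j}^{2t_j}2t\,\mathbf 1\{|y|>t\}\,dt,\qquad\text{so that }0\le\phi_j\le3t_j^2 .$$
For fixed numbers $a_i\in[0,b]$, the inequality $\cosh x\le e^{x^2/2}$ gives $E\exp\big(2\delta b^{-1}\sum(r_i-\delta)a_i\big)\le1$. By Markov's inequality and a union bound, with probability at least $1-e^{-u}$,
$$\sum_{i\le m}(r_i-\delta)\phi_j(v(x_i))\le\frac{3\cdot4^{-j}}{2\delta^3}\,(H_j(v)+j+u)\quad\text{for all }j\ge1,\ v\in\mathcal G_j.\tag{4}$$

Take $g\in\mathcal F_N$ and its approximations $g_j$, and put $a_i=\sum_j\phi_j(g_j(x_i))$. The intervals $(t_j,2t_j]$ partition $(0,1/\delta]$, and for $t$ in the $j$th interval we have $|g-g_j|(x_i)\le\delta t$. Therefore
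$$(1+\delta)^{-2}g(x_i)^2\le a_i\le(1-\delta)^{-2}g(x_i)^2 .$$
It follows that $|g(x_i)^2-a_i|\le3\delta a_i$ and $a_i\le4g(x_i)^2$, whence $(r_i-\varepsilon)g(x_i)^2\le(r_i-\delta)a_i$. Summing (4) over $j$ with $v=g_j$ and applying Lemma 2.1 proves (3).

If $n/\Lambda\le N$, the lemma follows from (3) with $m=n$. Otherwise, take a matrix whose columns form an orthonormal basis of the span of the vectors $(h_k(x_i))_{i\le n}$, $k\le N$, and let $v_1,\ldots,v_n$ be its rows. Then $\sum v_iv_i^T=I$ and $\sum|v_i|^2\le N$. Put $\tau=\varepsilon^2/(8(\Lambda+u))$ and $S=\{i:|v_i|^2\le\tau\}$.

For symmetric matrices $A_i$ of order at most $N$ with $\sum A_i^2\le\tau I$, one has
$$P\Big(\lambda_{\max}\Big(\sum r_iA_i\Big)\ge t\Big)\le Ne^{-t^2/(2\tau)}$$
(see [17, Theorem 4.1]). We apply this to $A_i=v_iv_i^T$, $i\in S$. With probability at least $1-e^{-u}$ we get
$$\sum_{i\in S}r_ig(x_i)^2\le\frac\varepsilon2\sum_{i\le n}g(x_i)^2\quad\text{for all }g\in\mathcal F_N,$$
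and then $W\le\sup_g\sum_{i\notin S}(r_i-\varepsilon/2)g(x_i)^2$. The number $m$ of indices outside $S$ is at most $N/\tau$, so
$$\Lambda\ln(1+2m/\Lambda)\le\Lambda\ln(1+16N\varepsilon^{-2})+u .$$
It remains to apply (3) to these indices, with $\varepsilon/2$ in place of $\varepsilon$. ■

THEOREM 2.1. *For every $\mu$, $0<\varepsilon<1$ and $u\ge0$, with probability at least $1-e^{-u}$,*
$$\big|\|g\|_n^2-\|g\|^2\big|\le\varepsilon\|g\|^2+C_\varepsilon\frac{L(n,N)+u}{n}\quad\text{for all }g\in\mathcal F_N.$$

Proof. Put
$$Z_\pm=n\sup_{g\in\mathcal F_N}\Big[\pm(\|g\|_n^2-\|g\|^2)-\frac\varepsilon3(\|g\|_n^2+\|g\|^2)\Big].$$
Let $W$ and $B$ be the variable and the constant of Lemma 2.2 for the points $X_i$ and the parameter $\varepsilon/3$. Let $W'$ be defined in the same way from an independent sample $X_i'$ and the signs $-r_i$. Using Jensen's inequality, random exchanges of $X_i$ with $X_i'$, and the Schwarz inequality, we obtain for $s=1/(4B)$
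$$Ee^{sZ_\pm}\le Ee^{s(W+W')}\le Ee^{2sW}\le3e^{L/2}.$$
Thus $\max(Z_+,Z_-)\le z:=4B(L/2+u+\ln6)$ with probability at least $1-e^{-u}$. On this event the quantity $D=|\|g\|_n^2-\|g\|^2|$ satisfies $D\le\frac{2\varepsilon}3\|g\|^2+\frac13D+z/n$, which gives the assertion. ■

COROLLARY 2.1. *Let $e_1,\ldots,e_N$ be orthonormal in $L^2(\mu)$, with $|e_k|\le B$. If*
$$n\ge C_\varepsilon B^2s\,\big(\ln(2B^2s)\ln(2N)+u\big),$$
*then, with probability at least $1-e^{-u}$, every linear combination $g$ of at most $s$ of these functions satisfies $|\|g\|_n^2-\|g\|^2|\le\varepsilon\|g\|^2$.*

Proof. With $h_k=e_k/B$ we have $g\in B\sqrt s\,\|g\|\,\mathcal F_N$. Apply Theorem 2.1 with $\varepsilon/2$, noting that $L/n\le y^{-1}\ln(3+y)$ for $y=n/\Lambda$. ■

When $N(n)$ grows slowly, the exceptional probabilities supplied by Theorem 2.1 need not be summable in $n$. The next lemma overcomes this by summing in $N$. It uses a second moment bound for the Gram matrix of the kind employed in [14].

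LEMMA 2.3. *Almost surely there is $N_0$ such that*
$$\|g\|^2\le8\|g\|_n^2+C\,L(n,N)/n\quad\text{for all }N\ge N_0,\ n\ge1,\ g\in\mathcal F_N.$$

Proof. Let $p_{nN}$ be the probability that $\|g\|^2>4\|g\|_n^2+C_0L/n$ for some $g\in\mathcal F_N$. By Theorem 2.1 with $\varepsilon=1/2$ and $u=10\ln N$, we have $p_{nN}\le N^{-10}$ for a suitable absolute constant $C_0\ge5$.

We need a second bound. An orthogonal transformation of $(h_1,\ldots,h_N)$ gives functions $\psi_1,\ldots,\psi_N$ that are orthogonal in $L^2(\mu)$ and satisfy $\psi_k^2\le N$. Put $\lambda_k=\|\psi_k\|^2$ and $S=\{k:n\lambda_k>1\}$. Let $G$ be the empirical Gram matrix of the functions $\psi_k/\sqrt{\lambda_k}$, $k\in S$. Then
$$E\sum_{j,k\in S}(G-I)_{jk}^2\le\frac1n\sum_{j,k\in S}\frac{\|\psi_j\psi_k\|^2}{\lambda_j\lambda_k}\le N^2\sum_{k\in S}\frac1{n\lambda_k},\qquad E\sum_{k\notin S}n\|\psi_k\|_n^2=\sum_{k\notin S}n\lambda_k .$$
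Put $a_{nk}=\min(n\lambda_k,1/(n\lambda_k))$, with $a_{nk}=0$ if $\lambda_k=0$. Outside an event of probability at most $4N^2\sum_ka_{nk}$, we have $G\ge I/2$ and $\sum_{k\notin S}\|\psi_k\|_n^2\le1/n$.

Every $g\in\mathcal F_N$ equals $\sum b_k\psi_k$ with $\sum b_k^2\le1$. Let $g'$ be the part of this sum over $S$. Outside the above event,
$$\|g\|^2\le\|g'\|^2+1/n\le2\|g'\|_n^2+1/n\le4\|g\|_n^2+5/n .$$
Hence $p_{nN}\le4N^2\sum_ka_{nk}$.

The geometric mean of the two bounds gives $p_{nN}\le2N^{-4}\sum_ka_{nk}^{1/2}$. For each $k$, the sum of $a_{nk}^{1/2}$ over $n=1,2,4,8,\ldots$ is less than $7$. So the sum of $p_{nN}$ over these $n$ and all $N$ is finite, and the Borel–Cantelli lemma applies. Finally, for $m\le n<2m$ we have $\|g\|_m^2\le2\|g\|_n^2$ and $L(m,N)/m\le2L(n,N)/n$. ■

**3. Asymptotic excess error.** We first estimate the error at the observation points. We use $\|\cdot\|_n$ and its inner product $\langle\cdot,\cdot\rangle_n$ also for vectors in $\mathbb R^n$. Let $\Pi$ be the orthogonal projection onto the span of the vectors $(h_k(X_i))_{i\le n}$, $k\le N$.

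LEMMA 3.1. *If $g\in\beta\mathcal F_N$ and $Y_i-g(X_i)=\xi_i+R_i$, then*
$$\|f_n-g\|_n^2\le8\|R\|_n^2+8U_n,\qquad U_n=\min\Big(\|\Pi\xi\|_n^2,\ \beta\max_{k\le N}|\langle\xi,h_k\rangle_n|\Big).$$

Proof. For $v=f_n-g$, minimality gives $\|v\|_n^2\le2\langle\xi+R,v\rangle_n$. Hence $\|v\|_n\le2\|\Pi\xi\|_n+2\|R\|_n$. Since $v\in2\beta\mathcal F_N$, we also have
$$\|v\|_n^2\le4\beta\max_k|\langle\xi,h_k\rangle_n|+2\|R\|_n^2+\tfrac12\|v\|_n^2.\qquad\blacksquare$$

THEOREM 3.1. *If the system is dense and* (1) *holds, then $J(f_n)\to0$ almost surely whenever $EY^2<\infty$.*

Proof. Put $y=n/\Lambda$. By (1), $\beta^2\ln\min(N,\beta)=o(y)$, and in particular $\beta^2=o(y)$. For large $n$ we have $\min(N,y)\le\min(N,\beta)^2\,y/\beta^2$. Consequently,
$$\beta^2L/n=(\beta^2/y)\ln(3+\min(N,y))\to0.\tag{5}$$

Fix $\eta>0$. Choose a finite linear combination $g$ of the $h_k$ with $J(g)\le\eta$. Then $g\in\beta\mathcal F_N$ for large $n$. Choose also a truncation $Y'$ of $Y$ with $E(Y-Y')^2\le\eta$, and put
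$$\xi=Y'-E(Y'\mid X),\qquad R=Y-g(X)-\xi.$$
Then $|\xi|\le B$ for some constant $B$, and $\|R\|_n^2\to ER^2\le2\eta$ almost surely.

Consider at most $N$ vectors $e$ that depend only on $X_1,\ldots,X_n$ and satisfy $\|e\|_n\le1$. By Hoeffding's inequality, applied conditionally, with probability at least $1-n^{-2}$ all of them satisfy
$$\langle\xi,e\rangle_n^2\le2B^2\ln(2Nn^2)/n .$$
If $N\le\sqrt n$, take an orthonormal basis of the range of $\Pi$, which gives $U_n=O(n^{-1/2}\ln n)$. If $N>\sqrt n$, take the functions $h_k$, which gives $U_n=O(\beta\sqrt{\Lambda/n})$. By the Borel–Cantelli lemma, $U_n\to0$ almost surely.

Lemma 3.1 now gives $\limsup\|f_n-g\|_n^2\le16\eta$. Applying Lemma 2.3 to $(f_n-g)/(2\beta)$ and using (5), we get $\limsup\|f_n-g\|^2\le128\eta$. Thus $\limsup J(f_n)\le258\eta$ almost surely, and $\eta$ is arbitrary. ■

The same tools give a bound for each sample size.

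THEOREM 3.2. *If $\operatorname{Var}(Y\mid X)\le\sigma^2$, then*
$$EJ(f_n)\le C\Big[\inf_{g\in\beta\mathcal F_N}J(g)+\min\Big(\frac{\sigma^2N}n,\ \sigma\beta\sqrt{\frac\Lambda n}\Big)+\frac{\beta^2L(n,N)}n\Big].\tag{6}$$

Proof. Use Lemma 3.1 with $\xi=Y-f(X)$ and $R=(f-g)(X)$. We have $E\|R\|_n^2=J(g)$ and $E\|\Pi\xi\|_n^2\le\sigma^2N/n$. Symmetrization and the maximal inequality for sums with random signs give $E\max_k|\langle\xi,h_k\rangle_n|\le2\sigma\sqrt{2\Lambda/n}$. Integrating the tail bound of Theorem 2.1 with $\varepsilon=1/2$ yields $E\|f_n-g\|^2\le2E\|f_n-g\|_n^2+C\beta^2L/n$. Together these imply (6). ■

**4. Necessity of the condition.** In this section the system is trigonometric and points are taken modulo $2\pi$. Put $l=\lfloor N/2\rfloor$ and $d=\pi/l$, and let $\Gamma$ be the grid of the $2l$ multiples of $d$. Every $g\in\beta\mathcal F_N$ has degree at most $l$ and satisfies $|g|\le\beta$ and $d|g'|\le\pi\beta$. We write $|g|_1$ for the sum of the absolute values of the coefficients of $g$. The function
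$$K(x)=\frac1{2l}\sum_{-l<k\le l}\cos kx=\frac{\sin lx}{2l\tan(x/2)}$$
equals $1$ at $0$ and vanishes on the rest of $\Gamma$. For $z\in\Gamma$, the translate $K(\cdot-z)$ lies in the span of $h_1,\ldots,h_N$, and $|K(\cdot-z)|_1\le\sqrt2$.

We shall arrange that the sample misses about $t$ of $tq$ atoms of mass $(\ln q)/n$. Such occupancy arguments were used in [1] and [8] to show that some classifier with small empirical error generalizes poorly. Here a Riesz product provides an admissible function of size comparable to $\beta$ at all the missed atoms. We must also force *every* minimizer to be large there. For this we use observations that measure derivatives, together with the following lemma.

LEMMA 4.1. *Let $s\ge1$ be an integer. If $g\in\beta\mathcal F_N$ vanishes at $z+kd$ for all integers $0<|k|\le s$, then*
$$\Big|\frac d2\big(g'(z-d)-g'(z+d)\big)-g(z)\Big|\le\frac{2\beta}s .$$

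Proof. The function $G(y)=g(z+dy)$ is a combination of exponentials $e^{i\omega y}$ with $|\omega|\le\pi$. So $G(y)/\sin\pi y$ is uniformly bounded on the circles $|y|=j+1/2$, and the residues of $\pi G(y)/((y^2-1)\sin\pi y)$ add up to zero:
$$\frac{G'(-1)-G'(1)}2-G(0)+\sum_{|k|>s}\frac{(-1)^kG(k)}{k^2-1}=0 .$$
The last sum is at most $2\beta/s$ in absolute value. ■

LEMMA 4.2. *Suppose that $N$, $\beta$ and the integers $t=t_n$, $q=q_n$ tend to infinity, with*
$$t\le\tfrac1{10}\ln N,\qquad q\le N^{1/10},\qquad tq^8\le n.\tag{7}$$
*Fix a finite set $A$ and a function $y:A\to[0,1]$. For all large $n$ there are a finite set $S_n$ disjoint from $A$, a measure $\nu_n$ on $S_n$ of total mass at most $5/q$, and an extension of $y$ to $S_n$ with values in $[0,1/n]$, having the following property.*

*Let $\mu$ coincide with $\nu_n$ on $S_n$ and have mass at most $n^{-2}$ outside $A\cup S_n$. Let $Y=y(X)$ whenever $X\in A\cup S_n$. Then with probability $1-o(1)$, uniformly over such distributions, every minimizer satisfies*
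$$J(f_n)\ge\frac{\beta^2\,t\ln q}{200\,n}.\tag{8}$$

Proof. Put $m=tq$. For points $z_1,\ldots,z_m\in\Gamma$ and a number $\delta>0$ to be chosen, $\nu_n$ has the following atoms.

| Type | Positions | Mass of each | Value of $y$ |
|---|---|---|---|
| centres | $z_j$ | $(\ln q)/n$ | $0$ |
| guards | $z_j+kd$, $\ k=\pm1,\ldots,\pm q^2$ | $q^4/n$ | $0$ |
| probes | $z_j\pm(1-\delta)d$ | $q^4/n$ | $\sqrt\delta$ |

The total mass is at most $5tq^7/n\le5/q$. With probability at least $1-1/n$ the whole sample lies in $A\cup S_n$, and we assume that it does.

*Step 1: the counts.* The joint law of the numbers of observations at the atoms depends only on their masses. Let $T$ be the set of indices of the unobserved centres. Then $E|T|=m(1-n^{-1}\ln q)^n=(1+o(1))t$. The events $\{j\in T\}$ are negatively correlated, so $\operatorname{Var}|T|\le E|T|$.

Let $\mathcal B$ be the set of the $2m$ guards $z_j\pm d$. For $b\in\mathcal B$, let $b'$ be the adjacent probe, and let $n_b,n_b'$ be the numbers of observations at $b,b'$. Put
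$$\theta_b=\frac{n_b'}{n_b+n_b'},\qquad w_b=n_b\theta_b,$$
with $0/0=0$, and
$$\Delta=\sum_{b\in\mathcal B}\big|q^{-4}w_b-\tfrac12\big|+\#\{\text{unobserved guards}\}.$$
The function $uv/(u+v)$ is $1$-Lipschitz in each nonnegative variable, and each of the counts $n_b,n_b'$ has mean $q^4$ and variance at most $q^4$. Hence $E\Delta\le4mq^{-2}+2mq^2e^{-q^4}=O(t/q)$. So with probability $1-o(1)$,
$$t/2\le|T|\le2t,\qquad\Delta\le t/\sqrt q.\tag{9}$$

*Step 2: the positions.* For $\omega\in\{-1,0,1\}^T$ write $z_\omega=\sum_{j\in T}\omega_jz_j$ and $|\omega|=\sum|\omega_j|$. Define
$$F(x)=\sum_{\omega\ne0}2^{-|\omega|}K(x-z_\omega),\qquad I_j=[z_j-q^2d,\ z_j+q^2d].$$
We require three properties.

(a) The arcs $I_j$ are pairwise disjoint and at distance more than $d$ from $A$.

(b) If $\omega\ne0$, then $z_\omega\ne0$. Moreover, $z_\omega\in I_j$ only if $j\in T$ and $\omega$ is the $j$th unit vector.

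(c) $\max_{a\in A}|F(a)|\le N^{-1/2}$.

Choose the $z_j$ independently and uniformly in $\Gamma$, independently of the counts, and condition on $T$ with $|T|\le2t$. Property (a) fails with probability $O(m^2q^2/N)$.

For $\omega\ne0$ the point $z_\omega$ is uniform in $\Gamma$. Apart from the exception in (b), $z_\omega-z_j$ is a nonzero linear form with coefficients in $\{0,\pm1,-2\}$, so it takes any given value with probability at most $1/l$. Thus (b) fails with probability $O(9^tmq^2/N)$.

Finally, $E|K(a-z_\omega)|=O(N^{-1}\ln N)$ and $\sum_\omega2^{-|\omega|}\le4^t$. So (c) fails with probability $O(4^tN^{-1/2}\ln N)$.

All three bounds tend to zero by (7). By Fubini's theorem we can therefore fix positions satisfying (a) for which (9), (b) and (c) hold with probability $1-o(1)$. From now on fix counts with these properties, including the counts on $A$.

*Step 3: a competitor.* We have
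$$F(x)+K(x)=\frac1{2l}\sum_{-l<k\le l}\ \prod_{j\in T}(1+\cos kz_j)\,\cos kx .$$
The coefficients are nonnegative, and by (b) their sum is $F(0)+K(0)=1$. Hence $|F|_1\le2$. Also by (b), $F(z_j)=1/2$ for $j\in T$, while $F$ vanishes at all other centres and at all guards.

For $a\in A$ let $\bar a$ be a nearest point of $\Gamma$. For large $n$, the matrix $(K(a_1-\bar a_2))_{a_1,a_2\in A}$ has diagonal entries at least $1/2$, and its other entries tend to zero. So any prescribed values $v$ on $A$ are taken by a combination of the functions $K(\cdot-\bar a)$ whose norm $|\cdot|_1$ is at most $C|A|\max|v|$. By (a), this combination vanishes at all centres and guards.

Add such a correction to $\beta F/4$ to obtain a function $g_0$ equal to $y$ on $A$. Since $A$ is fixed and $\beta\to\infty$, (c) shows that $|g_0|_1\le3\beta/4$ for large $n$. Further, $g_0(z_j)=\beta/8$ for $j\in T$, and $g_0$ vanishes at the other centres and at all guards.

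Correct $\sum_{b\in\mathcal B}\theta_bK(\cdot-b)$ in the same way to obtain a function $g_1$ that vanishes on $A$. Then $g_\delta=g_0+\sqrt\delta\,g_1$ belongs to $\beta\mathcal F_N$ for small $\delta$.

*Step 4: the empirical risk as $\delta\to0$.* In this step $n$ is fixed. The $O$-terms refer to $\delta\to0$ and are uniform in $g\in\beta\mathcal F_N$. For $b=z_j\pm d$ put $D_b(g)=\mp d\,g'(b)$, and let
$$\Psi(g)=\sum_{b\in\mathcal B}w_bD_b(g),\qquad\rho_b=\sqrt\delta-g(b')+g(b)=\sqrt\delta-\delta D_b(g)+O(\delta^2).$$
The observations at $b$ and $b'$ contribute
$$n_bg(b)^2+n_b'(g(b)-\rho_b)^2=w_b\rho_b^2+(n_b+n_b')(g(b)-\theta_b\rho_b)^2\tag{10}$$
to the sum of squares. Therefore
$$\sum_{i\le n}(Y_i-g(X_i))^2=\delta\sum_bw_b-2\delta^{3/2}\Psi(g)+Q(g)+O(\delta^2),$$
where $Q(g)\ge0$ collects the last terms in (10) and the squared residuals at all other observations. By construction, $Q(g_\delta)=O(\delta^2)$.

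Compare a minimizer $f_n$ with $g_\delta$. We find that $\Psi(f_n)\ge\Psi(g_0)-O(\sqrt\delta)$ and that the sum of squares of $f_n$ is $O(\delta)$. Consequently, every limit point $f_*$ of minimizers as $\delta\to0$ vanishes at all observed centres and guards, and
$$\Psi(f_*)\ge\Psi(g_0).\tag{11}$$

*Step 5: the values at the missed centres.* Suppose that $g\in\beta\mathcal F_N$ vanishes at all observed centres and guards. Apply Lemma 4.1 with $s=q^2$ at each centre all of whose guards were observed. For the other centres, and for the deviations of $q^{-4}w_b$ from $1/2$, use $|g|\le\beta$ and $|D_b(g)|\le\pi\beta$. By (9), this gives
$$\Big|q^{-4}\Psi(g)-\sum_{j\in T}g(z_j)\Big|\le C\beta(\Delta+mq^{-2})\le C\beta t/\sqrt q .$$
This applies to both $f_*$ and $g_0$. So (11) yields, for large $n$,
$$\sum_{j\in T}f_*(z_j)\ge\frac{\beta|T|}8-\frac{C\beta t}{\sqrt q}>\frac{\beta|T|}{10}.$$
By compactness of $\beta\mathcal F_N$, all minimizers satisfy $\sum_{j\in T}f_n(z_j)>\beta|T|/10$ once $\delta$ is small enough. There are finitely many configurations of counts, so one $\delta\le n^{-2}$ serves for all of them. Since $f(z_j)=0$, the Schwarz inequality and (9) give
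$$J(f_n)\ge\frac{\ln q}n\sum_{j\in T}f_n(z_j)^2\ge\frac{\beta^2|T|\ln q}{100\,n}\ge\frac{\beta^2t\ln q}{200\,n}.\qquad\blacksquare$$

THEOREM 4.1. *If* (1) *fails, then there are a distribution with $Y=f(X)$ and $|f|\le1$, a number $\eta>0$ and a sequence $n_k\to\infty$ such that*
$$P\big(J(f_{n_k})\ge\eta\text{ for every minimizer }f_{n_k}\big)\to1 .$$

Proof. Suppose first that $N$ or $\beta$ is bounded along a subsequence. Take $X$ uniform and $f(x)=\operatorname{sgn}\sin x$. The polynomials of a fixed degree form a closed subset of $L^2$, and so do the functions whose Fourier coefficients have absolute sum at most a fixed number. Neither set contains $f$, which proves the assertion in this case.

Otherwise $N,\beta\to\infty$, and $\kappa_n\ge\kappa>0$ for infinitely many $n$. Put
$$q=\lfloor\min(N,\beta,n)^{1/10}\rfloor,\qquad t=\big\lfloor\min\big(\tfrac1{10}\ln N,\ n/q^8\big)\big\rfloor .$$
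These integers tend to infinity and satisfy (7). If $\beta\ge n$ or $t=\lfloor n/q^8\rfloor$, then $\beta^2t/n\ge1$ for large $n$. In the remaining case $\beta^2t\ln q/n\ge c\kappa_n$. Thus the right side of (8) is at least $c\min(1,\kappa_n)$ for large $n$.

Start with $n_0=1$, $A_1=\{0\}$ and $y(0)=0$. Given $A_k$ and $y$ on $A_k$, apply Lemma 4.2 at an index $n_k>n_{k-1}$ with $\kappa_{n_k}\ge\kappa$. Take $n_k$ so large that the exceptional probability is at most $1/k$ and the mass of $\nu_{n_k}$ is at most $2^{-k}n_{k-1}^{-2}$. Put $A_{k+1}=A_k\cup S_{n_k}$.

Let $\mu$ be $\sum_k\nu_{n_k}$, completed to a probability measure by an atom at $0$, and let $Y=y(X)$. The mass of $\mu$ outside $A_{k+1}$ is at most $n_k^{-2}$. So Lemma 4.2 applies to this one distribution at every $n_k$. ■

Theorems 3.1 and 4.1 together prove Theorem 1.2.

**5. Conclusions.** Lemma 4.2 also shows that the last term of (6), and hence the remainder in Theorem 2.1, has the optimal order when $N$, $\beta$ and $n/\Lambda$ tend to infinity. Take $A=\{0\}$, $y(0)=0$, $t=\lfloor\frac1{10}\ln N\rfloor$ and $q=\lfloor\min(N,n/\Lambda)^{1/10}\rfloor$. Then $\sigma=0$ and $J(0)\le n^{-2}$, yet $EJ(f_n)\ge c\beta^2L/n$ for every choice of minimizers. For noiseless data, averaged on-line procedures satisfy (6) with $\Lambda$ in place of $L$ (see [11], [15]). The second logarithm is therefore a cost of minimizing the empirical risk. A different suboptimality phenomenon, for Euclidean constraints, was found in [18].

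For fixed $\varepsilon$, Corollary 2.1 lowers the sample size $s\ln^2s\ln N$ of [10] and [6] to $s\ln s\ln N$. When $s$ is a fixed power of $N$ with exponent in $(0,1)$, this matches the lower bound of order $s\ln s\ln(N/s)$ proved in [4] for the Walsh system.

Theorem 1.2 holds as well for the functions $\cos\langle k,x\rangle$ and $\sin\langle k,x\rangle$, $\max_i|k_i|\le l$, on a cube of any fixed dimension. Sufficiency was proved for general systems. For necessity, place the distribution of Section 4 on a coordinate axis and note that $\ln N$ is of order $\ln l$.

We do not claim that (1) is necessary for every individual system, in particular for the Legendre polynomials. Also, the distributions built from Lemma 4.2 are discrete. If $X$ has a density bounded away from zero and $N$ grows slowly enough, the constraint can be dropped altogether, as shown in [14].
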